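# On the Price of Confidence for Online Model Selection with Decentralized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online model selection on $M$ clients over $T$ rounds, where each client can evaluate $J$ of $K$ hypothesis spaces per round. We ask for regret proportional to the scale of the comparator's own space, with probability $1-\delta$. Li, Wu, Xu and King obtained partial adaptivity of this kind and found collaboration unnecessary when $J=K$. We determine the best proportionality factor up to logarithms. If the scales differ by a ratio of at most $\kappa$ and $T\ge\max\{K,M/\delta\}$, it is
$$\sqrt{MT\big(M+K/J+\min\{\kappa,1/\delta\}\big)}\quad\text{with collaboration},$$
$$\sqrt{MT\big(MK/J+\min\{\kappa,M/\delta\}\big)}\quad\text{without it}.$$
Hence (i) adaptivity that costs only logarithmic factors in expectation has a polynomial cost in high probability, even for one client; (ii) collaboration can save a factor $\sqrt M$ with no computational constraint at all, already for $K=J=2$. The lower bounds measure how long a learner must stay behind a simple hypothesis before it can profit from a large one. The algorithm lets the clients pass through this period once, together, at a random time.

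## 1 Introduction

In online model selection (OMS), a learner holds hypothesis spaces $\mathcal F_1,\dots,\mathcal F_K$ and predicts in each round with a hypothesis from one of them. It should do nearly as well as if it had been told the right space. In particular, its regret against $\mathcal F_i$ should depend on the size of $\mathcal F_i$, and not on the size of the largest space. The usual measure of size is the *scale* $\sigma_i=U_iG_i$, the radius of the space times the Lipschitz constant of the loss. Expected regret $\tilde O(\sigma_i\sqrt T)$ is attainable for all $i$ at once [2].

Li, Wu, Xu and King [1] introduced OMS with decentralized data (OMS-DecD). There are $M$ clients with separate data streams, each able to evaluate $J$ spaces per round, and the regret is
$$\mathrm{Reg}_D(\mathcal F_i)=\sum_{t=1}^T\sum_{j=1}^M\ell\big(f^{(j)}_t(x^{(j)}_t),y^{(j)}_t\big)-\min_{f\in\mathcal F_i}\sum_{t=1}^T\sum_{j=1}^M\ell\big(f(x^{(j)}_t),y^{(j)}_t\big).$$
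They single out adaptivity *in high probability* as their first technical challenge. Apart from a term free of $T$, their algorithm FOMD-OMS has the high-probability bound
$$\tilde O\Big(\mathfrak C_iM\sqrt T+\sqrt{\mathfrak C\,\mathfrak C_i}\,\sqrt{MKT/J}\Big),\qquad \mathfrak C_i=\Theta(\sigma_i+C_i),\quad \mathfrak C=\max_i\mathfrak C_i,$$
where $[0,C_i]$ is the range of the loss on $\mathcal F_i$. They conclude that collaboration is necessary when $J=o(K)$ and unnecessary when computation is unconstrained.

This bound is less adaptive than the expected one in two ways. It contains the largest complexity $\mathfrak C$. It also contains the range $C_i$, which for the absolute loss is at least the size of the labels, however small $\mathcal F_i$ is. We therefore ask:

**Question 1.** *What is the smallest $\rho$ such that $\mathrm{Reg}_D(\mathcal F_i)\le\sigma_i\rho$ for all $i$ with probability $1-\delta$, and does collaboration reduce it?*

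We call $\rho$ the *price*, and write $\kappa=\max_i\sigma_i/\min_i\sigma_i$.

### 1.1 Main Results

1. **Upper bounds on the regret.** We give an algorithm, Gated-OMS, in a cooperative and a noncooperative version (Theorem 2). Suppose $T\ge M/\delta$ and $\min\{\kappa,1/\delta\}\le M+K/J$. Then the cooperative version has regret $\tilde O(\sigma_i(M\sqrt T+\sqrt{MKT/J}))$, which contains neither $\mathfrak C$ nor $C_i$.
2. **Lower bounds on the regret.** Two spaces and the absolute loss force a price polynomial in $\min\{\kappa,1/\delta\}$ (Theorem 3). Together with the upper bounds, this gives Table 1 (Theorem 4).
3. **A second reason to collaborate.** Take $K=J=2$, $\delta=1/M$, $\kappa=M^2$ and $T\ge M^2$. The price is $\tilde O(M\sqrt T)$ with collaboration and $\Omega(M^{3/2}\sqrt T)$ without it.

**Table 1.** The price for $T\ge\max\{K,M/\delta\}$ and $\delta$ below an absolute constant.

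| Guarantee | Algorithms | Price |
|---|---|---|
| In expectation, $J=K$ [2] | noncooperative | $\tilde O(M\sqrt T)$ |
| With probability $1-\delta$ | noncooperative | $\tilde\Theta\big(\sqrt{MT(MK/J+\min\{\kappa,M/\delta\})}\big)$ |
| With probability $1-\delta$ | cooperative | $\tilde\Theta\big(\sqrt{MT(M+K/J+\min\{\kappa,1/\delta\})}\big)$ |

The lower bounds concern algorithms that *select* a hypothesis, as the protocol of [1] requires. They do not apply to algorithms that average predictions across spaces. They also do not contradict the theorems of [1], since in our hard instance all ranges $C_i$ have the same order. They show how far those theorems can be strengthened.

### 1.2 Technical Challenges

The first challenge is the risk of trying a large hypothesis. Suppose it has a small edge $\epsilon$ over a simple one. A learner that starts to follow it will, with constant probability, trail the simple hypothesis for about $\epsilon^{-2}$ examples. The informative data may end during that period. To make this event have probability $\delta$, the learner must spread its starting time over about $\epsilon^{-2}/\delta$ examples. We prove this with a bounded potential that can increase in expectation only while the learner trails.

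The second challenge is to pay this cost once instead of $M$ times. Our algorithm waits for a random number of milestones, follows the large space until the next milestone, and keeps the gain as a reserve against all later sampling noise. It is left without a reserve only if it enters at the very last milestone. Collaborating clients count milestones on their pooled data, so they reach them sooner.

## 2 Related Work

Multi-scale regret bounds are due to Foster, Kale, Mohri and Sridharan [2] and Bubeck, Devanur, Huang and Niazadeh [3]; see also [4]. They bound the loss of a distribution over experts, and hence the expected loss of a sampled expert. High-probability parameter-free bounds are known for learners that may play any point of a vector space [5]. Carmon and Hinder [6] study a price of adaptivity, in expectation and in probability, for stochastic convex optimization.

Very small expected regret to one favored expert is compatible with $\tilde O(\sqrt T)$ regret to the others [7, 8, 9]. Trade-offs in which the product of two regrets is at least of order $T$ arise for restricted algorithms [7], in the discussion of tail bounds for randomized predictors in [8], and for bandits [10]. The $\kappa$ branch of Table 1 is a trade-off of this known type. To our knowledge, the tight $1/\delta$ branch and the resulting benefit of collaboration are new.

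The dependence on $K/J$ comes from prediction with limited advice [11]. Known benefits of collaboration against adversarial data rest on limited feedback [1, 12, 13]. With full first-order feedback, independent clients are minimax optimal for convex Lipschitz losses [12]. Our separation holds under full feedback.

## 3 Preliminaries and Problem Setting

### 3.1 Notations

We write $[K]=\{1,\dots,K\}$, $\sigma_{\max}=\max_i\sigma_i$ and $x_-=\max\{-x,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $K,M,T,\kappa$ and $1/\delta$. Throughout, $2\le J\le K$.

### 3.2 Online Model Selection with Decentralized Data

Let $\mathcal F_i=\{x\mapsto\langle w,\phi_i(x)\rangle:w\in\mathcal W_i\}$, where $\mathcal W_i$ is a nonempty closed convex subset of the Euclidean ball of radius $U_i$. This covers the balls in the model of [1], and the single hypotheses in its lower bounds.

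For every example, $w\mapsto\ell(\langle w,\phi_i(x)\rangle,y)$ is convex and has subgradients of norm at most $G_i$ on that ball. The centered loss therefore satisfies
$$c^{(j)}_t(f):=\ell\big(f(x^{(j)}_t),y^{(j)}_t\big)-\ell\big(0,y^{(j)}_t\big)\in[-\sigma_i,\sigma_i]\qquad(f\in\mathcal F_i).$$
All examples are fixed before the game starts.

> **Protocol 1 (OMS-DecD).** In round $t$, every client $j$ acts in parallel.
> 1. It evaluates at most $J$ of the feature maps at $x^{(j)}_t$. It has no other access to $x^{(j)}_t$.
> 2. It selects $f^{(j)}_t$ from an evaluated space and outputs $f^{(j)}_t(x^{(j)}_t)$.
> 3. It observes $y^{(j)}_t$.

A *cooperative* algorithm may exchange arbitrary messages between rounds. A *noncooperative* algorithm exchanges none, although its clients may share a random seed. To treat both at once, we split the clients into $\nu=M/m$ *teams* of size $m$, with $m=M$ in the cooperative case and $m=1$ in the noncooperative case.

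### 3.3 The Price

An algorithm has price $\rho$ if, for every sequence of examples,
$$\mathbb P\big[\mathrm{Reg}_D(\mathcal F_i)\le\sigma_i\rho\ \text{ for all } i\in[K]\big]\ge1-\delta .$$
Let $\rho_m$ be the infimum of the prices achievable, with team size $m$, on every problem with $K$ spaces and scale ratio at most $\kappa$. Always predicting with a fixed hypothesis from a space of smallest scale shows that $\rho_m\le2MT$.

## 4 Prod with Random Entry

### 4.1 Algorithmic Framework

A *gate* chooses $p_t\in[0,1]$ and then observes $z_t\in[-\zeta,\zeta]$. Think of $z_t$ as the advantage of a large hypothesis over a default. The gate's *gain* is $\sum_tp_tz_t$ and its *regret* is $\sum_t(1-p_t)z_t$.

Fix $0<\eta\le\min\{1,1/(2\zeta)\}$ and $q_{\min}=\eta/(2MT)$. The basic gate, *Prod*, outputs
$$q_1=q_{\min},\qquad q_{t+1}=\min\big\{1,\max\{q_{\min},\,q_t(1+\eta z_t)\}\big\}.$$

> **Algorithm 1 (RE-Prod).** Parameters: $\eta$, a target $\omega>0$, and $\beta\in(0,1/8]$.
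> 1. Draw an integer $N\ge0$ with $\mathbb P[N<r]=\min\{1,((1+\beta)^r-1)/\nu\}$ for $r=0,1,\dots$
> 2. Simulate Prod on the whole input. Let $\tau_0=0$. Let the milestone $\tau_{r+1}$ be the first $t\le T$ with $\sum_{\tau_r<t'\le t}q_{t'}z_{t'}\ge\omega$, or $\infty$ if there is none.
> 3. Output $p_t=0$ for $t\le\tau_N$, and $p_t=q_t$ for $\tau_N<t\le\tau_{N+1}$. After $\tau_{N+1}$, follow a fresh run of Prod.

### 4.2 Regret Bound

**Theorem 1.** *Let $\Gamma=\eta^{-1}\ln(1/q_{\min})+\eta\zeta^2T$.*

*(i) Prod has gain at least $-1/M$ and regret at most $\Gamma$.*

*(ii) RE-Prod has regret at most $2\Gamma+2\beta^{-1}(\omega+\zeta)\ln(1+\nu)$.*

*(iii) Let $W\ge0$. Set $\omega=W+1$ if $\nu=1$, and $\omega=W+1+1/\eta$ otherwise. Run $\nu\le M$ independent copies of RE-Prod on arbitrary fixed inputs. With probability at least $1-4\beta$, either every copy outputs $0$ in every round, or the total gain is at least $W$.*

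The sampling noise will cost at most $W$ if a gate ever opens, and nothing otherwise. Part (iii) covers that cost in both cases.

### 4.3 Comparison with Previous Work

The update is a clipped form of Prod [14]. A small initial weight is a standard way to protect a default [7, 9], and chaining such two-way combinations follows [8]. The law of $N$ obeys the kind of recurrence used in private partition selection [15]. What we add is the entry at a random milestone, followed by a restart that locks in the gain. It gives a guarantee at the horizon $T$, not at all times simultaneously.

## 5 OMS-DecD with High Confidence

Each team runs its own copy of Gated-OMS with independent randomness. Number the clients of a team $1,\dots,m$.

### 5.1 Model Selection and Prediction

Round each $\sigma_i$ up to a power of two. Let $s_1<\dots<s_L$ be the resulting values, and let *level* $\mathcal K_k$ be the set of indices rounded to $s_k$. Then
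$$L\le\min\{K,2+\log_2\kappa\},\qquad \sum_ks_k\le4\sigma_{\max}.$$

The team maintains three kinds of objects:

- a hypothesis $f_{t,i}$ with parameter $w_{t,i}\in\mathcal W_i$ for each space, initially arbitrary;
- a distribution $\alpha_{t,k}$ on each $\mathcal K_k$, initially uniform;
- a gate with output $p_{t,k}$ for each $k\ge2$.

Independently for each client, draw a *proposal* $I_k\sim\alpha_{t,k}$ for every level, and a coin $a_k\sim\mathrm{Bernoulli}(p_{t,k})$ for every $k\ge2$. Set $a_1=1$ and $\mathrm{top}(k)=\max\{k'\le k:a_{k'}=1\}$. The client predicts with the proposal of level $\mathrm{top}(L)$. We omit the indices $t$ and $j$ from these per-client variables.

The remaining evaluations collect information. As in [16], we explore blocks of spaces. Partition $[K]$ into $Q=\lceil K/(J-1)\rceil\le3K/J$ blocks of size at most $J-1$. In each round the team draws a uniform shift $h_t\in\mathbb Z_Q$. Each client $j$ independently draws a task $Z$:

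- With probability $1/2$, $Z=0$, and the client evaluates block number $j+h_t \bmod Q$.
- With probability $1/(2L)$ each, $Z=k\in[L]$, and the client evaluates $f_{t,I_k}$.

### 5.2 Online Collaboration Updating

**Updating the levels.** Let $u^{(j)}_{t,i}=2Q$ if client $j$ has $Z=0$ and its block contains $i$. Otherwise let $u^{(j)}_{t,i}=0$. For $i\in\mathcal K_k$, view the centered loss as a function of $w$ and define
$$\bar c^{(j)}_{t,i}(w)=\frac{c^{(j)}_t(w)+s_k}{2s_k}\in[0,1],\qquad \hat c_{t,i}(w)=\sum_{j=1}^mu^{(j)}_{t,i}\,\bar c^{(j)}_{t,i}(w).$$
With $A=2(m+Q)$ and $\theta=1/(4\sqrt{AmT})$, update
$$w_{t+1,i}=\Pi_{\mathcal W_i}\big(w_{t,i}-4U_i^2\theta\,\nabla\hat c_{t,i}(w_{t,i})\big),\qquad \alpha_{t+1,k}(i)\propto\alpha_{t,k}(i)\,e^{-\theta\hat c_{t,i}(w_{t,i})}.$$

**Updating the gates.** Let $e_k=c^{(j)}_t(f_{t,I_k})$ and $\hat e_k=2L\,\mathbb I_{Z=k}\,e_k$. For $k\ge2$ put
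$$g_k=\frac{e_{\mathrm{top}(k-1)}-e_k}{2s_k},\qquad \hat g_k=\frac{\hat e_{\mathrm{top}(k-1)}-\hat e_k}{2s_k}.$$
Gate $k$ receives
$$z_{t,k}=\sum_{j=1}^m(\hat g_k-\gamma),$$
where $\gamma\in(0,1]$ is a penalty. Biasing estimates to absorb their variance goes back to Exp3.P [17]. We set
$$v=L+1,\qquad \zeta=mv,\qquad \delta'=\frac{\delta}{4KM},\qquad W=\frac v\gamma\ln\frac1{\delta'} .$$

### 5.3 Regret Bounds

**Theorem 2.** *Let $\Xi=M\sqrt{(1+K/(Jm))T}$.*

*(i) Use Prod gates with $\eta=1/(2\zeta\sqrt T)$ and any $\gamma\in(0,1]$. With probability at least $1-\delta$, for all $i$,*
$$\mathrm{Reg}_D(\mathcal F_i)=\tilde O\big(\sigma_i(\Xi+\gamma MT)+\sigma_{\max}/\gamma\big).$$

*(ii) Suppose $\delta mT\ge1$. Use RE-Prod gates with $\gamma=(\delta mT)^{-1/2}$, $\beta=\delta/(16L)$, and $\omega$ as in Theorem 1(iii). Take $\eta=1/(2\zeta\sqrt T)$ if $\nu=1$, and $\eta=\gamma/(2v)$ otherwise. With probability at least $1-\delta$, for all $i$,*
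$$\mathrm{Reg}_D(\mathcal F_i)=\tilde O\Big(\sigma_i\Big(\Xi+M\sqrt{\tfrac{T}{\delta m}}+\tfrac M\delta\Big)\Big).$$

In part (ii), larger spaces affect the regret against $\mathcal F_i$ only through $K$ and logarithmic factors.

### 5.4 Complexity Analysis

In the cooperative version, the server makes all draws and updates. A client downloads at most $J$ hypotheses and uploads at most $J$ losses and subgradients per round, as in FOMD-OMS.

In the noncooperative version, only the weights of explored spaces change. Storing them in binary trees keeps the bookkeeping to $O((J+L)\log K)$ operations per round.

### 5.5 Answers to Question 1

The lower bounds use $\ell(\hat y,y)=|\hat y-y|$, $y\in\{-1,1\}$, $x\in[-1,1]^2$ and $\phi_i(x)=x_i$, with no computational constraint. There are two variants, each with $\sigma_1=1/\kappa$ and $\sigma_2=1$.

- **(S)** Single hypotheses: $\mathcal W_1=\{1/\kappa\}$ and $\mathcal W_2=\{1\}$.
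- **(B)** Balls: $\mathcal W_1=[-1/\kappa,1/\kappa]$ and $\mathcal W_2=[-1,1]$. Here a client must fix its hypothesis before it examines the current instance. FOMD-OMS and Gated-OMS both do so.

**Theorem 3 (Lower Bounds).** *Let $b,B\ge0$. Suppose an algorithm with team size $m$ satisfies, on every sequence,*
$$\mathbb P[\mathrm{Reg}_D(\mathcal F_1)>b]\le\delta,\qquad \mathbb P[\mathrm{Reg}_D(\mathcal F_2)>B]\le\delta .$$
*Let $\epsilon$ satisfy*
$$\frac{200}{\sqrt{mT}}\le\epsilon\le\min\Big\{\frac1{30(b+2)},\ \frac1{15\sqrt{\delta mT}}\Big\},$$
*and, in variant (B), also $\epsilon\le2/\kappa$. Then $B>\epsilon MT/100$.*

**Theorem 4 (The Price).** *Let $\delta\le10^{-5}$, $m\in\{1,M\}$ and*
$$\Psi_m=\min\Bigg\{MT,\ M\sqrt{T\Big(1+\frac K{Jm}+\min\Big\{\frac\kappa M,\frac1{\delta m}\Big\}\Big)}\Bigg\}.$$

*(i) $\rho_m=\Omega(\Psi_m)$. If $MT\ge\kappa^3$, this remains true when all spaces are balls and clients fix their hypotheses first, as in (B).*

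*(ii) $\rho_1=\tilde O(\Psi_1)$. If $T\ge M/\delta$ or $\kappa\le1/\delta$, then $\rho_M=\tilde O(\Psi_M)$.*

*(iii) In general $\rho_M=\tilde O(\Psi_M+\min\{MT,M/\delta\})$. This is tight up to logarithms when $\kappa\ge M/\delta$.*

For one client and $K=J=2$, the choice $\kappa=1/\delta=T$ gives price $\Omega(T)$, although $\tilde O(\sqrt T)$ is possible in expectation. So no algorithm for Protocol 1 can guarantee regret $\sigma_iM\sqrt T\cdot\mathrm{polylog}(K,M,T,\kappa,1/\delta)$.

Now let $J=K$ and $T\ge M/\delta$. Theorem 4 gives
$$\frac{\rho_1}{\rho_M}=\tilde\Theta\Bigg(\sqrt{\min\Big\{M,\ \frac1\delta,\ 1+\frac{\kappa}{M+1/\delta}\Big\}}\Bigg).$$

**Case 1: $\kappa\le\max\{M,1/\delta\}$.** The two prices agree up to logarithms, and collaboration is unnecessary. This extends the conclusion of [1] to scale-adaptive guarantees.

**Case 2: $\kappa\ge M/\delta$.** Collaboration saves a factor $\tilde\Theta(\sqrt{\min\{M,1/\delta\}})$. It is necessary even though every client can evaluate every space.

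## 6 Conclusion

We have determined the cost of scale-adaptive model selection in high probability. For widely separated scales, $1/\delta$ enters the price in the same way as $K/J$, and collaboration divides both by $M$. A demand for confidence is thus a reason to collaborate, separate from limited computation. Our bounds match up to logarithms except for cooperative algorithms with both $T<M/\delta$ and $1/\delta<\kappa<M/\delta$. There they may differ by the additive term $M/\delta$.

## A Proof of Theorem 1

**Part (i).** Let $I$ be an interval of a run of Prod that starts in round $t_1$. Since $q_t(1+\eta z_t)\ge0$, we have $q_{t+1}\le q_t(1+\eta z_t)+q_{\min}$. Summing over $I$ gives
$$\sum_{t\in I}q_tz_t\ge-\frac{q_{t_1}+q_{\min}T}{\eta}.\tag{1}$$
The right side is at least $-1/M$ if $q_{t_1}=q_{\min}$. It is at least $-1/\eta-1/M$ in general.

The function $\psi(q)=q-\ln q$ decreases on $(0,1]$ and increases on $[1,\infty)$. So clipping to $[q_{\min},1]$ cannot increase it. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
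$$\psi(q_{t+1})-\psi(q_t)\le\eta q_tz_t-\ln(1+\eta z_t)\le-\eta(1-q_t)z_t+\eta^2\zeta^2 .$$
Since $\psi(q_{\min})-\psi(1)\le\ln(1/q_{\min})$, summing gives
$$\sum_{t\in I}(1-q_t)z_t\le\Gamma.\tag{2}$$

**Part (ii).** Let $T_1=\min\{\tau_N,T\}$ and $T_2=\min\{\tau_{N+1},T\}$, and let $q'$ be the fresh run. Then
$$\sum_t(1-p_t)z_t=\sum_{t\le T_1}q_tz_t+\sum_{t\le T_2}(1-q_t)z_t+\sum_{t>T_2}(1-q'_t)z_t .$$
By (2), the last two sums total at most $2\Gamma$. The milestones cut the rounds up to $T_1$ into at most $N$ segments. Each contributes at most $\omega+\zeta$ to the first sum. Finally,
$$N<\frac{\ln(1+\nu)}{\ln(1+\beta)}\le\frac{2\ln(1+\nu)}{\beta}.$$

**Part (iii).** For each copy, let $r^*=\max\{r:\tau_r\le T\}$. It depends only on the input. By (1), there are three cases:

- If $N>r^*$, the copy is *idle* and always outputs $0$.
- If $N=r^*$, it is *exposed* and has gain at least $-1/\eta-1/M$.
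- If $N<r^*$, it is *paid* and has gain at least $\omega-1/M$.

Let $n_{\rm ex}$ and $n_{\rm pd}$ count the exposed and paid copies. Suppose that $n_{\rm ex}\le n_{\rm pd}$ and that some copy is not idle. Then $n_{\rm pd}\ge1$. If $\nu=1$, the gain is at least $\omega-1=W$. If $\nu>1$, the total gain is at least $n_{\rm pd}(\omega-1/\eta)-1\ge W$.

It remains to bound $\mathbb P[n_{\rm ex}>n_{\rm pd}]$. Let $\xi_h$ and $\pi_h$ be the probabilities that copy $h$ is exposed and paid, and let $\pi=\sum_h\pi_h$. The law of $N$ satisfies $\mathbb P[N=r]\le\beta(\mathbb P[N<r]+1/\nu)$ for every $r$. Hence $\sum_h\xi_h\le\beta(\pi+1)$.

If $n_{\rm ex}>n_{\rm pd}$, then some copy $h$ is exposed, and among the others the exposed are at least as many as the paid. Apply Markov's inequality to $2^{\#\text{exposed}-\#\text{paid}}$, counted over the other copies. By independence,
$$\mathbb P[n_{\rm ex}>n_{\rm pd}]\le\sum_h\xi_h\prod_{h'\ne h}\Big(1+\xi_{h'}-\frac{\pi_{h'}}2\Big)\le2\beta(\pi+1)\,e^{\beta(\pi+1)-\pi/2}\le4\beta .$$
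The second inequality holds because every factor is at least $1/2$. The third uses $\beta\le1/8$ and $(\pi+1)e^{-3\pi/8}\le3/2$. ∎

## B Proof of Theorem 2

We use a standard form of Freedman's inequality. Let $(\xi_r)$ be martingale differences with $\xi_r\le1/\vartheta$, where $\vartheta>0$. With probability at least $1-\delta'$,
$$\sum_r\xi_r\le\vartheta\sum_r\mathbb E_{r-1}[\xi_r^2]+\frac{\ln(1/\delta')}{\vartheta}.\tag{3}$$
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp(\vartheta\sum\xi_r-\vartheta^2\sum\mathbb E_{r-1}\xi_r^2)$ has mean at most $1$. Markov's inequality gives (3).

Below, $\sum_{t,j}$ runs over all rounds and all $M$ clients. Let
$$E_k=\sum_{t,j}e_k,\qquad H_k=\sum_{t,j}e_{\mathrm{top}(k)} .$$
The centered loss of the algorithm is $H_L$, and $H_1=E_1$. For $k\ge2$,
$$H_k-H_{k-1}=-2s_k\sum_{t,j}a_kg_k,\qquad H_k-E_k=2s_k\sum_{t,j}(1-a_k)g_k.\tag{4}$$
For $i\in\mathcal K_k$ we decompose
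$$\mathrm{Reg}_D(\mathcal F_i)=\underbrace{\sum_{k'>k}(H_{k'}-H_{k'-1})}_{\Xi_1}+\underbrace{H_k-E_k}_{\Xi_2}+\underbrace{E_k-\min_{f\in\mathcal F_i}\sum_{t,j}c^{(j)}_t(f)}_{\Xi_3}.$$

### B.1 Analyzing $\Xi_3$

Fix $i\in\mathcal K_k$ and a team. Let $w^*$ be the parameter of the minimizer in $\Xi_3$. It is not random, because the examples are fixed. Define
$$X_t=\sum_{j=1}^m\Big(\bar c^{(j)}_{t,I_k}(w_{t,I_k})-\bar c^{(j)}_{t,i}(w^*)\Big),\qquad \hat X_t=\sum_{i'\in\mathcal K_k}\alpha_{t,k}(i')\,\hat c_{t,i'}(w_{t,i'})-\hat c_{t,i}(w^*).$$
The team contributes $2s_k\sum_tX_t$ to $\Xi_3$. If $A>mT$, then $\sum_tX_t\le mT\le\sqrt{AmT}$. So assume $A\le mT$, which gives $\theta\le1/(4A)$.

Write $\mathbb E_t$ for expectation given the earlier rounds. We have $\mathbb E_tu^{(j)}_{t,i'}=1$, so $\mathbb E_tX_t=\mathbb E_t\hat X_t$. Let $u_{t,i'}=\sum_{j=1}^mu^{(j)}_{t,i'}$. At most $\lceil m/Q\rceil$ clients are assigned to any block, so $u_{t,i'}\le A$. Also,
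$$0\le\hat c_{t,i'}\le u_{t,i'},\qquad \|\nabla\hat c_{t,i'}\|\le\frac{u_{t,i'}}{2U_{i'}} .$$

The standard bound for exponential weights with nonnegative losses gives regret at most
$$\frac{\ln K}\theta+\frac\theta2\sum_t\sum_{i'}\alpha_{t,k}(i')\,u_{t,i'}^2$$
against the sequence $(w_{t,i})_t$. Projected gradient descent [18] gives regret at most $\frac1{2\theta}+\frac\theta2\sum_tu_{t,i}^2$ for that sequence against $w^*$. Adding the two bounds,
$$\sum_t\hat X_t\le\frac{1+\ln K}{\theta}+\theta A\sum_t\bar u_t,\qquad \bar u_t:=\frac12\Big(u_{t,i}+\sum_{i'}\alpha_{t,k}(i')\,u_{t,i'}\Big).$$
Here $0\le\bar u_t\le A$ and $\mathbb E_t\bar u_t=m$.

Put $Y_t=X_t-\hat X_t+\theta A\bar u_t$. Then $\mathbb E_tY_t=\theta Am$ and $|Y_t|\le m+3\bar u_t\le4A$. It follows that $\mathbb E_tY_t^2\le16Am$. Apply (3) to $Y_t-\mathbb E_tY_t$ with $\vartheta=\theta$. With probability at least $1-\delta'$,
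$$\sum_tX_t\le\frac{1+\ln K+\ln(1/\delta')}{\theta}+17\theta AmT=\tilde O\big(\sqrt{AmT}\big).$$
We have $\nu\sqrt{AmT}=O(\Xi)$ and $s_k\le2\sigma_i$. A union bound over spaces and teams shows that, with probability at least $1-\delta/4$,
$$\Xi_3=\tilde O(\sigma_i\Xi)\quad\text{for all }i.\tag{5}$$

### B.2 Analyzing the Sampling Noise

Fix $k\ge2$ and order the pairs $(t,j)$ lexicographically. At step $(t,j)$, condition on all the integers $N$, all earlier steps, and this client's proposals and coins $a_2,\dots,a_{k-1}$. Then $p=p_{t,k}$ and $g_k\in[-1,1]$ are determined, while $a_k$ and $Z$ are independent. Moreover,
$$\mathbb E\hat g_k=g_k,\qquad |\hat g_k|\le L,\qquad \mathbb E\hat g_k^2\le L .$$
In particular, $|z_{t,k}|\le\zeta$.

The variables $p\hat g_k-a_kg_k$ and $(1-a_k)g_k-(1-p)\hat g_k$ therefore have mean zero and absolute value at most $v$. Their variances are at most $p^2L+p\le vp$ and $v$, respectively. Apply (3) to each with $\vartheta=\gamma/v$. With probability at least $1-2L\delta'\ge1-\delta/2$, for all $k\ge2$,
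$$\sum_{t,j}a_kg_k\ge\sum_{\rm teams}\sum_tp_{t,k}z_{t,k}-W,\tag{6}$$
$$\sum_{t,j}(1-a_k)g_k\le\sum_{\rm teams}\sum_t(1-p_{t,k})z_{t,k}+2\gamma MT+W.\tag{7}$$
Note that $W$ is paid once for all clients, even when they do not communicate.

### B.3 Combining All

Assume that (5), (6) and (7) hold. Recall that $\Xi_2=0$ when $k=1$.

**Part (i).** By Theorem 1(i), the gates of one level have total gain at least $-1$. So (4) and (6) give
$$\Xi_1\le8\sigma_{\max}(W+1)=\tilde O(\sigma_{\max}/\gamma).$$
Our choice of $\eta$ gives $\nu\Gamma=\tilde O(M\sqrt T)$. So (4) and (7) give
$$\Xi_2=\tilde O\big(\sigma_i(M\sqrt T+\gamma MT+1/\gamma)\big).$$
Adding (5) proves part (i).

**Part (ii).** Generate each coin by comparing an independent uniform variable with $p_{t,k}$. The hypotheses, proposals, shifts and tasks do not depend on any gate. The inputs $z_{t,k}$ depend only on these, on the fixed examples, and on coins of levels below $k$. They are therefore independent of the integers $N$ of level $k$.

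Condition on the inputs and apply Theorem 1(iii) to each level. With probability at least $1-4L\beta=1-\delta/4$, every level $k\ge2$ falls into one of two cases:

- All its gates stay closed, and then $H_k=H_{k-1}$.
- Its gates have total gain at least $W$, and then $H_k\le H_{k-1}$ by (4) and (6).

Thus $\Xi_1\le0$.

By Theorem 1(ii), (4) and (7),
$$\Xi_2=\tilde O\Big(\sigma_i\Big(\nu\Gamma+\frac{\nu(\omega+\zeta)}{\delta}+\gamma MT+W\Big)\Big).$$
For both choices of $\eta$ we have $\omega=\tilde O(1/\gamma)$. Also,
$$\frac{\nu}{\gamma\delta}=\gamma MT=M\sqrt{\frac T{\delta m}},\qquad \frac{\nu\zeta}{\delta}=\tilde O\Big(\frac M\delta\Big).$$
If $\nu=1$, then $\nu\Gamma=\tilde O(M\sqrt T)$. Otherwise $m=1$, and $\nu\Gamma=\tilde O(M/\gamma+\gamma MT)=\tilde O(M\sqrt{T/\delta})$. Adding (5) gives the bound. The failure probabilities total at most $\delta$. ∎

## C Proof of Theorem 3

Since $|\hat y|\le1$, the loss equals $1-\hat yy$. Call $\hat yy$ the gain. Let $n=mT$, and order the $n$ examples of each team by round and then by client. The assumptions give $\epsilon\le1/60$ and $\delta<0.01$.

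Set $\mu=0$ in (S) and $\mu=\epsilon/2$ in (B). Draw all labels independently with $\mathbb Ey=\epsilon$, and let $x=(\kappa\mu y,1)$. The hypothesis $x_1/\kappa\in\mathcal F_1$ gains $\mu$ on every example. The hypothesis $x_2\in\mathcal F_2$ gains $y$. In both variants, the selected hypothesis is independent of the current label.

For a team, let $\Delta_r=\hat y_ry_r-\mu$ on its $r$-th example, and let $V_r=\Delta_1+\dots+\Delta_r$. Given the past and the selection, we claim that
$$|\Delta_r|\le2,\qquad\mathbb E\Delta_r\le\epsilon,\qquad\mathbb Ee^{-3\epsilon\Delta_r}\ge1.\tag{8}$$
Selecting from $\mathcal F_1$ gives $-2\mu\le\Delta_r\le0$, and (8) follows. Selecting from $\mathcal F_2$ gives $\Delta_r=wy_r-\mu$ with $|w|\le1$, and the first two claims are immediate. For the third:

- In (S), the expectation is $\cosh3\epsilon-\epsilon\sinh3\epsilon$. This is at least $1$ because $\tanh(3\epsilon/2)\ge\epsilon$.
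- In (B), the AM–GM inequality bounds the expectation below by $e^{3\epsilon^2/2}\sqrt{1-\epsilon^2}\ge1$.

**Step 1: a team is rarely behind at any fixed time.** Fix a team and an index $r$. Keep the first $r$ examples of this team. Replace every other example, in every team, by $x=(0,0)$, $y=1$, on which all hypotheses have equal loss.

The predictions on the retained examples do not change. On the modified sequence, $\mathrm{Reg}_D(\mathcal F_1)\ge-V_r$. The guarantee holds for every sequence, and hence for this random one. Therefore
$$\mathbb P[V_r<-b]\le\delta.\tag{9}$$

**Step 2: progress requires time spent behind.** Let $F(x)=1-e^{-x}/2$ for $x\ge0$, and $F(x)=e^x/2$ for $x<0$. Then $F$ is increasing and takes values in $[0,1]$. Its derivative lies in $[0,1/2]$ and is $1/2$-Lipschitz. Define
$$\Phi(V)=F\big(3\epsilon(V+b+2)\big).$$

If $V_{r-1}\ge-b$, the arguments of $F$ at $V_{r-1}$ and $V_r$ are both nonnegative. The last inequality in (8) then shows that $\Phi$ does not increase in conditional expectation.

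If $V_{r-1}<-b$, Taylor's theorem and (8) bound its expected increase by
$$\tfrac12\cdot3\epsilon\cdot\epsilon+\tfrac14(3\epsilon)^2\cdot4\le11\epsilon^2 .$$
Now use (9), and $F(x)\le(1+x)/2$ for $x\ge0$. For every team,
$$\mathbb E\Phi(V_n)\le\frac12+\frac{3\epsilon(b+2)}2+11\epsilon^2n\delta\le0.6.\tag{10}$$

**Step 3: small regret against $\mathcal F_2$ forces progress.** Suppose $B\le\epsilon MT/100$. For each team, let $R=\sum_{r\le n}(y_r-\hat y_ry_r)$. Its terms have nonnegative conditional means and absolute value at most $2$. Hence $\mathbb ER_-\le2\sqrt n$.

With probability at least $1-\delta$, the sum of $R$ over the teams is at most $B$. On this event, at most $8(B+\sum_{\rm teams}R_-)/(\epsilon n)$ teams have $R\ge\epsilon n/8$. Averaging over the $\nu=MT/n$ teams, some team satisfies
$$\mathbb P[R\ge\epsilon n/8]\le\delta+\frac{8B}{\epsilon MT}+\frac{16}{\epsilon\sqrt n}\le0.17 .$$
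By Chebyshev's inequality, $\mathbb P[\sum_ry_r<7\epsilon n/8]\le64/(\epsilon^2n)\le0.01$. So for this team, with probability at least $0.82$,
$$V_n=\sum_ry_r-\mu n-R\ge\frac{\epsilon n}4 .$$
In that case $\Phi(V_n)\ge F(3\epsilon^2n/4)\ge0.99$. Thus $\mathbb E\Phi(V_n)\ge0.8$, which contradicts (10). ∎

## D Proof of Theorem 4

### D.1 The Upper Bounds

If $\Psi_m=MT$, use $\rho_m\le2MT$. Otherwise there are two cases.

If $\kappa/M\le1/(\delta m)$, then $\kappa\le MT$. Apply Theorem 2(i) with $\gamma=\sqrt{\kappa/(MT)}$. Since $\sigma_{\max}\le\kappa\sigma_i$, the price is $\tilde O(\Xi+\sqrt{\kappa MT})=\tilde O(\Psi_m)$.

If $\kappa/M>1/(\delta m)$, then $\delta mT\ge1$. Theorem 2(ii) gives price $\tilde O(\Psi_m+M/\delta)$. The last term is at most $M\sqrt{T/(\delta m)}$ whenever $T\ge m/\delta$. For $m=1$, this condition is automatic.

This proves (ii) and the upper bound in (iii).

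### D.2 The Lower Bounds for Equal Scales

Let $\rho$ be a price achievable on every problem, and put $n=mT$. We first show
$$\rho=\Omega\Big(M\sqrt T+\min\big\{MT,\ M\sqrt{KT/(Jm)}\big\}\Big).\tag{11}$$
These are the bounds of [1, 11], in the probabilistic form that we need.

Use the absolute loss, $x\in[-1,1]^K$ and $\phi_i(x)=x_i$. Take all $\mathcal W_i=\{1\}$, or all $\mathcal W_i=[-1,1]$. We apply the Paley–Zygmund inequality: if $\mathbb EX>0$, then
$$\mathbb P[X\ge\mathbb EX/2]\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}.$$

**The first term.** Give all clients $x=(1,-1,0,\dots,0)$ and the same uniform label $y_t$. The largest regret is at least
$$X=M\Big|\sum_ty_t\Big|-\sum_{t,j}\hat y^{(j)}_ty_t .$$
Here $\mathbb EX\ge M\sqrt{T/3}$ and $\mathbb EX^2\le4M^2T$. So $X\ge M\sqrt{T/12}$ with probability at least $1/48>\delta$.

**The second term.** We may assume $K\ge4$, since otherwise the first term dominates. Let $\epsilon=\frac18\min\{1,\sqrt{K/(Jn)}\}$, and draw $h$ uniformly from $[K]$. Draw the examples independently, with $x$ uniform on $\{-1,1\}^K$ and $\mathbb E[y\mid x]=\epsilon x_h$. Let $\mathbb P_h$ be the law of one team's seed and observations. Let $\mathbb P_0$ be this law when the labels are uniform.

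Given the team's past, its next prediction is a function of $x$ with values in $[-1,1]$. Put $\chi_h=\mathbb E_x[\hat yx_h]$. By Bessel's inequality $\sum_h\chi_h^2\le1$, so the average of $\chi_h$ over $h$ is at most $K^{-1/2}\le1/2$.

An example contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)$ only if coordinate $h$ is evaluated, and then it contributes at most $\epsilon^2$. The average divergence over $h$ is therefore at most $\epsilon^2Jn/K\le1/64$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_h\mathbb E_h\chi_h\le\frac12+2\sqrt{\frac1{128}}\le\frac34 .$$

Let $X$ be the total regret against the hypothesis $x_h$. Each example contributes $\epsilon(1-\chi_h)\in[0,2\epsilon]$ in conditional expectation. Hence $\mathbb EX\ge\epsilon MT/4$ and
$$(\mathbb EX^2)^{1/2}\le2\epsilon MT+2\sqrt{MT}\le18\epsilon MT .$$
So $X\ge\epsilon MT/8$ with probability at least $1/(4\cdot72^2)>\delta$. This proves (11).

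### D.3 The Lower Bounds for Unequal Scales

Use variant (S), adding copies of $\mathcal F_1$ if $K>2$. Price $\rho$ gives the guarantees of Theorem 3 with $b=\rho/\kappa$ and $B=\rho$. Take
$$\epsilon=\min\Big\{\frac1{30(\rho/\kappa+2)},\ \frac1{15\sqrt{\delta n}}\Big\}.$$
If $\epsilon\ge200/\sqrt n$, Theorem 3 gives $\rho>\epsilon MT/100$. Otherwise $\epsilon MT<200M\sqrt T=O(\rho)$ by (11). In both cases $\rho=\Omega(\epsilon MT)$. Solving for $\rho$ gives
$$\rho=\Omega\Big(\min\Big\{MT,\ \sqrt{\kappa MT},\ M\sqrt{T/(\delta m)}\Big\}\Big).$$
Together with (11), this is $\rho=\Omega(\Psi_m)$.

For balls, use variant (B) and include $2/\kappa$ in the definition of $\epsilon$. This adds the term $MT/\kappa$ to the last minimum. That term is at least $\sqrt{\kappa MT}$ when $MT\ge\kappa^3$. This proves (i).

For the lower bound in (iii), let $\kappa\ge M/\delta$. We may assume $\rho<\kappa$, since otherwise $\rho\ge M/\delta$. In variant (S), give every client $x=(0,1)$, $y=1$ in every round. Let $\tau$ be the first round in which some client selects $\mathcal F_2$, with $\tau=\infty$ if there is none.

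Fix $t$. Flip all labels in round $t$, and set $x=(0,0)$ in all later rounds. The event $\{\tau=t\}$ is unchanged. On this event, the modified sequence has $\mathrm{Reg}_D(\mathcal F_1)\ge1>\rho/\kappa$. Hence $\mathbb P[\tau=t]\le\delta$ for every $t$.

Let $t_0=\min\{T,\lfloor1/(2\delta)\rfloor\}$. Then $\mathbb P[\tau>t_0]\ge1/2$. On that event, the original sequence has $\mathrm{Reg}_D(\mathcal F_2)\ge Mt_0$. Therefore $\rho\ge Mt_0=\Omega(\min\{MT,M/\delta\})$. ∎
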